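# Approximate Closed Itemset Mining in Time Polynomial in the Size of the Smallest Summary

Claude

*Autonomous unpublished manuscript*

**Abstract**

A family of itemsets summarizes a database with tolerance Δ if every frequent itemset has a superset in the family whose support is smaller by at most Δ. The least size κ of such a family can be exponentially smaller than the number of frequent closed itemsets. We give a randomized miner that, on n transactions over d items, finds a summary of at most κ closed itemsets in time polynomial in n, d and κ. In exchange, the tolerance becomes ρΔ and the minimum support rises by ρΔ, where ρ = O(log⁴ n · log\* n). A polylogarithmic loss is necessary: under the randomized Exponential Time Hypothesis, there is a c > 0 such that no miner that is correct on all inputs achieves ρ = (log n)^c in such time. For a sliding window or a stable source, given a bound K ≥ κ and a relative tolerance ε, the factor ρ is polynomial in log(1/ε) and log log(Kd) at any fixed confidence.

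**Keywords:** Data mining, data streams, closed itemsets, condensed representations, output-sensitive algorithms

## 1 Introduction

Stream miners accept small errors in the supports they report, in the hope of saving time and memory. Yet their cost is usually governed by the number of frequent closed itemsets, a quantity that takes no account of this tolerance.

The study of IncMine [2] by Quadrana, Bifet and Gavaldà [1] shows the mismatch. Their PAC-style theorem leaves a margin of uncertainty around the support threshold. Their measurements attribute most of the memory to a subroutine that mines each batch exactly, and they suggest looking for a better batch miner. Later experiments found that the number of itemsets stored by their implementation can burst under concept drift [3].

The waste can be exponential. Take d transactions that each lack a different one of d items, and add any number of transactions containing all items. All $2^d$ itemsets are closed, but a single itemset gives every support to within d.

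This paper asks whether a miner can pay only for the smallest answer that its tolerance permits. We show that it can, on every database, if the tolerance is enlarged by a polylogarithmic factor and the minimum support is raised by the enlarged tolerance. The miner need not be told the size of that answer, and whatever it outputs is a valid summary. To our knowledge, no earlier method has a comparable guarantee.

We also show that the loss has the right form. Under a standard complexity assumption, some power of log n is unavoidable in polynomial time. For every constant factor of at least 4, quasi-polynomial time is both sufficient and, under the same assumption, necessary.

In addition, we give a PAC-style guarantee for streams. It holds for all itemsets simultaneously and bounds the size of the output and the time needed to find it.

## 2 Background

This section defines the problem, reviews earlier methods, and states the external results that we use.

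### 2.1 The Approximate Closed Itemset Mining Problem

A database consists of $n\ge2$ transactions, each a subset of a set $\mathcal I$ of $d\ge2$ items. For an itemset $X$, let $t(X)$ be the set of transactions containing $X$, and let $supp(X)=|t(X)|$. The *closure* $cl(X)$ is the intersection of these transactions, or $\mathcal I$ if there are none. An itemset is *closed* if it equals its closure. Logarithms are binary.

We say that $Y$ *Δ-covers* $X$ if $X\subseteq Y$ and $supp(Y)\ge supp(X)-\Delta$. An *$(s,\Delta)$-cover* is a family that Δ-covers every itemset of support at least $s$; this is the Δ-covered set of [3]. We write $\kappa(s,\Delta)$ for its least size. In particular, $\kappa(s,0)$ is the number of frequent closed itemsets. A cover is queried in the usual way: the support of $X$ is estimated by the largest support of a member containing $X$.

For a distribution over transactions, covers are defined in the same way using the relative support $rsupp(X)$, the probability that a transaction contains $X$.

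Tolerances add when covers are composed. Moreover,

$$\text{if } Y \ \Delta\text{-covers } X,\text{ then } Y\cup Z\ \Delta\text{-covers } X\cup Z, \tag{1}$$

because $t(X\cup Z)\setminus t(Y\cup Z)\subseteq t(X)\setminus t(Y)$. We write

$$loss(X\mid B)=|t(B)\setminus t(X)|=supp(B)-supp(B\cup X).$$

This is monotone and subadditive in $X$.

### 2.2 Earlier methods

Exact closed itemsets can be listed in time polynomial in the input and in their number, for example by LCM [4]. This is the case $\Delta=0$.

Condensed pattern bases with bounded support error were proposed by Pei *et al.* [5]. Xin *et al.* [6] studied covers with relative error and showed that minimizing their size is NP-hard. Their RPglobal method applies greedy set cover to the mined patterns. It keeps the tolerance and loses a logarithmic factor in size, but needs the patterns first. Their faster RPlocal has no size guarantee. Liu *et al.* [7] made the set cover approach more efficient.

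The δ-tolerance closed itemsets of Cheng *et al.* [8] and the strongly closed itemsets of Boley *et al.* [9] relax closedness by a local test. The latter can be listed efficiently. Neither family is in general a cover with the given tolerance; see [3].

On streams, CLAIM [10] maintains closed itemsets relative to intervals of support. PARASOL [3] maintains a cover in a table of prescribed size. Its error bound is the largest count it has evicted, and is not compared with the best error attainable at that size.

Sampling reduces the number of transactions [11], and is essentially the best possible sketch in the worst case [12]. It leaves open how to mine the sample.

None of these methods bounds its running time in terms of the smallest cover when $\Delta>0$.

### 2.3 Tools

We use four published results.

- **Quadratic programming** [13]. In polynomial time one can decide whether a rational polytope given by inequalities is empty and, if it is not, find its point of least Euclidean norm.
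- **Asymmetric k-center** [14]. Let $V$ carry nonnegative distances satisfying the directed triangle inequality. In polynomial time one can choose at most $k$ centers so that the largest distance from the set of centers to a point is within a factor $O(\log^*|V|)$ of optimal.
- **Window sampling** [15]. One can maintain $n$ independent uniform samples from a sliding window of fixed length while storing $O(n)$ stream elements.
- **Quasi-linear PCPs** [16, 17]. For some $\gamma>0$, a 3CNF formula with $N$ clauses can be mapped in polynomial time to one with $M$ clauses, where $N\le M\le N(\log N)^{O(1)}$. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates at least $\gamma M$ of the new clauses.

By the *randomized Exponential Time Hypothesis* (rETH) we mean that no bounded-error algorithm decides 3SAT with $N$ clauses in time $2^{o(N)}$ [18].

We also adapt several known ideas: Occam's razor [19], the closure algorithm for intersection-closed classes [20], direct sums for information [21], coding by shared random samples [22], totally corrective boosting [23], and free sets [24]. The lower bound uses partial assignments as objects, in the manner of [25, 26].

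## 3 The Miner

We describe the miner for a guessed bound $K\ge\kappa(s,\Delta)$, and remove the guess at the end.

### 3.1 A high-level description

A natural plan is to grow itemsets one item at a time and to compress the list whenever it becomes too long. But each compression loses support, and these losses add up. Our miner reaches every frequent itemset with only polylogarithmically many compressions along the way. It rests on three facts.

- An explicit list can be compressed to polynomial size with tolerance $O(\Delta\log n)$, even though the optimal cover is unknown.
- Up to closure, every itemset can be built in $O(\log n)$ *thin* layers. A layer is thin if each transaction that survived the earlier layers lacks only $O(\log n)$ of its items.
- A thin layer has an approximate description of $O(\log^2n\cdot\log(ndK))$ bits, however many items it has. We try all descriptions, a piece of $O(\log(ndK))$ bits at a time, and compress between pieces.

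The third fact is the main one. If items are drawn independently, the itemset that covers them carries little information about each. Intersecting a few independent covering itemsets therefore gives, with good probability, a tight superset of a typical item. These intersections are the words of a codebook. A boosting loop then produces a short list of codebooks, one of which suits any given thin layer.

### 3.2 The procedures in detail

Set

$$h=\lceil\log n\rceil+2,\qquad \Gamma=2h\Delta,\qquad K_1=2ndK^3,$$
$$\lambda=\lceil\log(K_1+1)\rceil,\qquad b=\lceil8\ln(10d)\rceil,\qquad G=1025h^2.$$

The tolerances of the later stages are

$$\Gamma_1=(16+2^{14}h+G)\Gamma,\qquad \Gamma_2=h(\Gamma_1+\Gamma),\qquad \Gamma_3=\alpha(\Gamma_2+\Delta),$$

where the integer $\alpha=O(\log^*n)$ bounds the k-center ratio on at most $2^n+1$ points. An itemset is *safe* if its support is at least $s+\Gamma$.

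**1. Compress(𝒳).** The input is a set of safe itemsets. While $\mathcal X$ is nonempty:

- (a) Choose $B\in\mathcal X$ to maximize the size of
$$\mathcal A=\{X\in\mathcal X: loss(X\mid B)\le\Delta,\ supp(X)\le supp(B)+\Delta\}.$$
- (b) For $j=1,2,4,\dots$ with $j\le\Delta$, do the following. Let $B'$ be the union of $B$ and $4j$ independent uniform members of $\mathcal A$. Let $\mathcal A'=\{X\in\mathcal A: loss(X\mid B')\le\Delta/(2j)\}$. Redraw until $loss(B'\mid B)\le2\Delta$ and $|\mathcal A'|\ge\frac12K^{-1/j}|\mathcal A|$. Then replace $(B,\mathcal A)$ by $(B',\mathcal A')$.
- (c) Output $cl(B)$ and remove $\mathcal A$ from $\mathcal X$.

**2. Codebook(B, y).** Let $B$ be safe. A *codebook* consists of a set $J\subseteq t(B)$ and, for each $\ell=0,\dots,\lceil\log d\rceil$, at most $b2^\ell$ itemsets called *words of code length* $\ell$. The words of the largest code length are the $d$ singletons. For a word $Z\ni i$ of code length $\ell(Z)$, put

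$$e_i(Z)=|t(B\cup\{i\})\setminus(t(Z)\cup J)|.$$

The *cost* of item $i$ is

$$c_i=\min_{Z\ni i}\left(\frac{\ell(Z)}{8h\lambda}+\frac{e_i(Z)}{128\Gamma}\right).$$

All code lengths are at most $\lambda$, so the singletons give $0\le c_i\le1/(8h)$.

Let $A_i=t(B)\setminus t(\{i\})$ and $g=supp(B)-s-\Gamma+1$. Let $P_B$ be the polytope of all $y\in[0,1]^d$ with

$$\sum_{i:\,\tau\in A_i}y_i\le\frac1{32}\quad\text{for every }\tau\in t(B),\qquad\qquad\sum_iy_i|A_i|\le\frac g{32}. \tag{2}$$

Given $y\in P_B$, let $R$ contain each item $i$ independently with probability $y_i$.

- (a) Draw $16d((d+1)K_1+3)$ copies of $R$, and compress the safe sets $B\cup R$ into a family $\mathcal Y$. Let $\varphi(R)$ be the first member of $\mathcal Y$ that Γ-covers $B\cup R$. If there is none, call $R$ a *failure* and put $\varphi(R)=\mathcal I$.
- (b) For $\tau\in t(B)$, let $F_\tau$ indicate that $R$ is not a failure and $\tau\in t(B\cup R)\setminus t(\varphi(R))$. Estimate all means $u_\tau=\mathbb E F_\tau$ from $O(\log n)$ fresh copies of $R$. Put in $J$ the transactions whose estimate is at least $3/32$.
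- (c) For each $\ell<\lceil\log d\rceil$, generate $b2^\ell$ words. Each is the intersection of $h$ fresh copies of $\varphi(R)$.
- (d) Return the codebook if $|J|\le16\Gamma$ and $c\cdot y\le1$. Otherwise start again.

**3. Extend(B).** The input is safe.

- (a) Start with $P=P_B$. While $P$ is nonempty, take its point $y$ of least norm and call Codebook$(B,y)$. With the resulting costs $c$, intersect $P$ with $\{y':c\cdot y'\ge2\}$.
- (b) For each codebook obtained, start with the list $\{B\}$ and do the following $G$ times. Form all unions of one list member with a set of words of total code length at most $2\lambda$. Compress the safe unions to obtain the next list.
- (c) Return the members of all the final lists.

**4. The main loop.** Start with $\mathcal L=\{\emptyset\}$ and do the following $h$ times. Apply Extend to every safe member of $\mathcal L$, and compress all the safe results together to obtain the new $\mathcal L$.

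**5. Selecting K itemsets.** Add to $\mathcal L$ a formal element $\top$, regarded as a proper superset of every itemset. Put $s'=s+\Gamma+\Gamma_2+\Delta$, $v(\top)=s'$, and $v(X)=\max(supp(X),s')$ for $X\in\mathcal L$. The distance from $Y$ to $X$ is $\min(v(X)-v(Y),\Gamma_3+1)$ if $X\subseteq Y$, and $\Gamma_3+1$ otherwise. Run the k-center algorithm with $k=K+1$. If the radius is at most $\Gamma_3$, output the centers other than $\top$. Otherwise abort.

**6. Removing the guess.** We will show that steps 4 and 5 have expected time at most a fixed polynomial $p(n,d,K)$ when $K\ge\kappa(s,\Delta)$. Given a confidence parameter $\delta$, try $K=1,2,3,\dots$. For each value make $\lceil\log(1/\delta)\rceil$ runs, each cut off after $2p(n,d,K)$ steps. Stop at the first output.

## 4 Analysis of the Miner

Our main result makes no assumption on the data.

**Theorem 1.** *There is a function $\rho(n)=O(\log^4n\cdot\log^*n)$ with the following property. Let $0\le s\le n$ and $1\le\Delta\le n$ be integers, let $0<\delta\le1/2$, and put $\kappa=\kappa(s,\Delta)$. Then:*

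1. *every output of the miner is an $(s+\rho\Delta,\rho\Delta)$-cover consisting of closed itemsets;*
2. *with probability at least $1-\delta$, the miner outputs at most $\kappa$ itemsets, in time polynomial in $n$, $d$, $\kappa$ and $\log(1/\delta)$.*

The number of closed itemsets plays no role here. The dependence on $n$ can be removed by sampling, because a small cover also makes a small sample sufficient.

**Theorem 2.** *Let $K\ge2$, $\sigma\in[0,1]$ and $\varepsilon,\delta\in(0,1/2]$ be given. Suppose a distribution $\mu$ has a $(\sigma,\varepsilon)$-cover of size at most $K$. From*

$$n=O\!\left(\varepsilon^{-2}\Big(\log K\cdot\log d\cdot\log\frac{\log K}{\varepsilon}+\log\frac1\delta\Big)\right)$$

*independent transactions one can compute, with probability at least $1-\delta$, a $(\sigma+\varepsilon',\varepsilon')$-cover of $\mu$ by at most $K$ closed itemsets, together with their relative supports to within $5\varepsilon$. Here*

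$$\varepsilon'=\varepsilon\cdot O\!\left(\Big(\log\frac1\varepsilon+\log\log\frac{Kd}\delta\Big)^5\right),$$

*and the time is polynomial in $d$, $K$, $1/\varepsilon$ and $\log(1/\delta)$.*

There are two ways to apply this to a stream. In the model of [1], transactions are independent and $\mu$ is the source; it suffices that the source has been stable for the last $n$ steps. Alternatively, the stream is any sequence fixed in advance, with any amount of drift, and $\mu$ is uniform on the current window. Window sampling then stores $O(n)$ transactions between queries, whatever the window length. The guarantee applies at any given time at which the window has a $(\sigma,\varepsilon)$-cover of size at most $K$.

To state the limits, call an algorithm a *ρ-miner with time bound T* if, on every database and every integer $1\le\Delta\le n$, it has probability at least $2/3$ of outputting a $(\rho\Delta,\rho\Delta)$-cover within $T(nd\kappa)$ steps, where $\kappa=\kappa(0,\Delta)$. The size of its output is not otherwise restricted. Theorem 1 gives a polylogarithmic $\rho$ with polynomial $T$.

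**Theorem 3.**

1. *Under rETH, there is a $c>0$ such that no $(\log n)^c$-miner has a polynomial time bound.*
2. *Under rETH, for every constant $\rho$ there is a $\beta>0$ such that no $\rho$-miner has time bound $T(x)=2^{O(\log^{1+\beta}x)}$.*
3. *There is a deterministic 4-miner with time bound $T(x)=2^{O(\log^3x)}$.*

The proofs are in the appendices.

## 5 Conclusions

Approximate closed itemsets can be mined at a cost polynomial in the smallest cover, with a polylogarithmic relaxation that rETH makes necessary. This is a complexity result. The polynomial has high degree, the constants are large, and the miner has not been implemented.

The exponents of $\log n$ in Theorems 1 and 3 do not match. Our guarantees also concern additive error only. A guarantee for the relative error of [6], with a loss that is at most polylogarithmic in the inverse of the relative minimum support, remains open.

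## Appendix A: Proof of Theorem 1

Call the guess $K$ *valid* if $K\ge\kappa(s,\Delta)$.

**Lemma 1.** *Let $K$ be valid. Let $X$ be a random itemset that always satisfies $loss(X\mid B)\le\eta$, and let $j\ge1$ be an integer with $supp(B)-j\eta\ge s$. Then some $Y\supseteq B$ has $loss(Y\mid B)\le j\eta+\Delta$ and $\Pr[X\subseteq Y]\ge K^{-1/j}$. The same holds for relative supports.*

*Proof.* The union of $B$ and $j$ independent copies of $X$ has support at least $supp(B)-j\eta\ge s$. Hence some fixed member $Y$ of an optimal cover Δ-covers it with probability at least $1/K$. This $Y$ contains $B$, has the stated loss, and satisfies $\Pr[X\subseteq Y]^j\ge1/K$. ∎

**Lemma 2.** *Whenever Compress returns, every input itemset is Γ-covered by a closed output itemset. If $K$ is valid, Compress outputs at most $K_1$ itemsets, in expected time polynomial in $n,d,K,|\mathcal X|$.*

*Proof.* Step (b) has $\lfloor\log\Delta\rfloor+1\le h-1$ rounds, each lowering $supp(B)$ by at most $2\Delta$. Afterwards every $X\in\mathcal A$ has $loss(X\mid B)<1$, so $X\subseteq cl(B)$. Also $supp(X)-supp(B)\le\Delta+2(h-1)\Delta\le\Gamma$. This proves the first claim.

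Now let $K$ be valid. If the same itemset Δ-covers both $X$ and $B$, then $X$ meets both conditions of step (a). So that step retains at least a $1/K$ fraction of $\mathcal X$.

At the start of round $j$ we have $supp(B)\ge s+\Delta$, and all members of $\mathcal A$ have loss at most $\Delta/j$. By Lemma 1, some $Y\supseteq B$ with $loss(Y\mid B)\le2\Delta$ contains at least a $K^{-1/j}$ fraction of them. Call this subfamily $\mathcal A_Y$. With probability at least $K^{-4}$, all $4j$ draws lie in $\mathcal A_Y$. Condition on this event, which implies $loss(B'\mid B)\le2\Delta$.

Let $q_\tau$ be the fraction of members of $\mathcal A_Y$ not contained in the transaction $\tau$. For an independent uniform $X\in\mathcal A_Y$,

$$\mathbb E\,loss(X\mid B')=\sum_{\tau\in t(B)\setminus t(Y)}q_\tau(1-q_\tau)^{4j}\le\frac{2\Delta}{4ej}.$$

Thus the expected fraction of $\mathcal A_Y$ outside $\mathcal A'$ is at most $1/e$. It exceeds $1/2$ with probability at most $2/e<3/4$. Each draw is therefore accepted with probability at least $K^{-4}/4$.

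Since $\sum1/j\le2$ over the rounds, one pass through (a)–(c) removes at least a fraction $K^{-1}K^{-2}/(2\Delta)\ge1/(2nK^3)$ of $\mathcal X$. As $|\mathcal X|\le2^d$, there are at most $K_1$ passes. ∎

**Lemma 3.** *If $K$ is valid, $B$ is safe and $y\in P_B$, each attempt of Codebook$(B,y)$ succeeds with probability at least $0.7$.*

*Proof.* Call an item *ordinary* if $y_i\ge1/d$ and $|A_i|<g/2$. By (2), the other items have total $y$-weight at most 2.

*Failures are rare.* There are at most $2^{(d+1)K_1}$ families of at most $K_1$ itemsets, and $\mathcal Y$ covers every safe sampled set. A union bound over the families shows that, with probability at least $0.9$, the family $\mathcal Y$ satisfies

$$\Pr[B\cup R\text{ is safe and }R\text{ is a failure}]\le\frac1{16d}.$$

Fix such a $\mathcal Y$, and let $i$ be ordinary. If $B\cup R$ is unsafe, then $loss(R\mid B)\ge g$, so $\sum_{i'\in R\setminus\{i\}}|A_{i'}|>g/2$. By (2), independence and Markov's inequality, this has probability at most $1/16$ given $i\in R$. Since $y_i\ge1/d$,

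$$\Pr[R\text{ is a failure}\mid i\in R]\le1/8. \tag{3}$$

*The items share the lost support.* By Hoeffding's inequality, with probability at least $0.9$ all estimates in step (b) are accurate to $1/32$. Assume this. Then $u_\tau\ge1/16$ on $J$ and $u_\tau<1/8$ outside $J$. As $\sum_\tau F_\tau\le\Gamma$ always, we have $\sum_\tau u_\tau\le\Gamma$ and $|J|\le16\Gamma$.

For ordinary $i$, let $u_{\tau,i}=\mathbb E[F_\tau\mid i\in R]$ and

$$U_i=\{\tau\in t(B)\setminus J:u_{\tau,i}\ge1/4\}.$$

The variables $(\mathbf 1_{i\in R}-y_i)/\sqrt{y_i(1-y_i)}$, for $0<y_i<1$, are orthonormal. Their inner products with $F_\tau$ are $(u_{\tau,i}-u_\tau)\sqrt{y_i/(1-y_i)}$. If $y_i=1$, then $u_{\tau,i}=u_\tau$. Bessel's inequality thus gives $\sum_iy_i(u_{\tau,i}-u_\tau)^2\le u_\tau$. Summing over $\tau$,

$$\sum_{i\text{ ordinary}}y_i|U_i|\le64\Gamma. \tag{4}$$

*The items share the information.* Let $Q$ be the law of $\varphi(R)$, let $Q_i$ be its law given $i\in R$, and let $D_i=D(Q_i\|Q)$ be their relative entropy. The coordinates of $R$ are independent, so

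$$\sum_{i\text{ ordinary}}y_iD_i\le\sum_iI(\mathbf 1_{i\in R};\varphi(R))\le H(\varphi(R))\le\lambda. \tag{5}$$

*Intersections give good words.* Fix an ordinary $i$. Call a word $Z$ *good* if $i\in Z$ and $t(B\cup\{i\})\setminus t(Z)\subseteq J\cup U_i$. A good word has $e_i(Z)\le|U_i|$.

Consider $\tau\in t(B\cup\{i\})\setminus(J\cup U_i)$. If $\tau\notin t(\varphi(R))$, then $R$ is a failure, or $\tau$ lacks another item of $R$, or $F_\tau=1$. By (2) and (3),

$$\Pr[\tau\notin t(\varphi(R))\mid i\in R]\le\frac18+\frac1{32}+\frac14<\frac12.$$

Every draw from $Q_i$ contains $i$, and a transaction containing one of several itemsets contains their intersection. So the intersection of $h$ independent draws from $Q_i$ is good with probability at least $1-n2^{-h}\ge1/2$.

Let $\pi_i$ be the corresponding probability for draws from $Q$. The data processing inequality gives $hD_i\ge\frac12\log(1/\pi_i)-1$, that is, $\pi_i\ge2^{-2hD_i-2}$.

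Put $\ell_i=\lfloor2hD_i\rfloor$. If $\ell_i\ge\lceil\log d\rceil$, the singleton $\{i\}$ is a good word of code length at most $\ell_i$. Otherwise, the probability that no word of code length $\ell_i$ is good is at most

$$\exp(-b2^{\ell_i}\pi_i)\le e^{-b/8}\le\frac1{10d}.$$

So with probability at least $0.9$, every ordinary $i$ has a good word of code length at most $2hD_i$. In that case (4) and (5) give

$$c\cdot y\le\frac{2h\lambda}{8h\lambda}+\frac{64\Gamma}{128\Gamma}+\frac2{8h}\le1.\qquad∎$$

**Lemma 4.** *Step (a) of Extend builds at most $d^2+1$ codebooks. When it ends, every $y\in P_B$ satisfies $c\cdot y<2$ for one of them.*

*Proof.* The second claim restates that $P$ is empty. For the first, let $y,y'$ be consecutive points chosen, and let $c$ be the costs built for $y$. Then $c\cdot(y'-y)\ge1$ and $\|c\|^2\le d$. The point $y$ has least norm in a convex set containing $y'$, so

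$$\|y'\|^2\ge\|y\|^2+\|y'-y\|^2\ge\|y\|^2+1/d.$$

Squared norms in $[0,1]^d$ are at most $d$. ∎

Say that $S$ is *thin over* $B$ if every transaction in $t(B)$ lacks at most $2h$ items of $S$.

**Lemma 5.** *Let $S$ be thin over $B$, with $supp(B\cup S)\ge s+\Gamma+\Gamma_1$. Whenever Extend$(B)$ returns, one of its outputs $\Gamma_1$-covers $B\cup S$.*

*Proof.* Thinness gives $\sum_{i\in S}|A_i|\le2h\,loss(S\mid B)\le2hg$. Hence $y=\mathbf 1_S/(64h)$ satisfies both parts of (2). By Lemma 4, some codebook has $\sum_{i\in S}c_i<128h$. Let $Z_i$ attain the minimum defining $c_i$. Then

$$\sum_{i\in S}\ell(Z_i)\le1024h^2\lambda,\qquad\sum_{i\in S}e_i(Z_i)\le2^{14}h\Gamma.$$

Let $W=B\cup\bigcup_{i\in S}Z_i$, which contains $B\cup S$. Every transaction of $t(B\cup S)\setminus t(W)$ lies in $J$ or is counted by some $e_i(Z_i)$. Therefore $W$ covers $B\cup S$ with tolerance $(16+2^{14}h)\Gamma$. In particular, $supp(W)\ge s+\Gamma+G\Gamma$.

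Divide the words into groups, closing a group when its total code length exceeds $\lambda$. Each group has total at most $2\lambda$, and there are at most $G$ groups. Pad with empty groups to obtain exactly $G$.

Let $W_a$ be the union of $B$ and the first $a$ groups. We claim that after $a$ iterations, the list for this codebook $a\Gamma$-covers $W_a$. This is clear for $a=0$. Suppose $Y$ does so and $a<G$. By (1), the union of $Y$ with the next group $a\Gamma$-covers $W_{a+1}\subseteq W$. This union is therefore safe, and Compress loses at most a further Γ. Taking $a=G$ proves the lemma. ∎

**Lemma 6.** *Every itemset $X$ has subsets $S_1,\dots,S_h$ such that $t(S_1\cup\dots\cup S_h)=t(X)$ and each $S_a$ is thin over $S_1\cup\dots\cup S_{a-1}$.*

*Proof.* For each transaction outside $t(X)$, choose an item of $X$ that it lacks. This gives $S\subseteq X$ with $|S|\le n$ and $t(S)=t(X)$. Give the items of $S$ independent ranks, with rank $k\ge1$ having probability $2^{-k}$. Some rank exceeds $h$ with probability at most $n2^{-h}\le1/4$.

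Fix a transaction $\tau$ and $k\le h$. Condition on which items missing from $\tau$ have rank at least $k$. Each of them has rank exactly $k$ independently with probability $1/2$. So the probability that $\tau$ lacks more than $2h$ items of rank $k$, and none of higher rank, is at most $2^{-2h}$. The sum over $\tau$ and $k$ is at most $nh2^{-2h}\le1/4$.

Choose ranks avoiding all these events, and let $S_a$ consist of the items of rank $h+1-a$. ∎

*Correctness of the main loop.* Let $supp(X)\ge s+\Gamma+\Gamma_2$. Take the layers of Lemma 6 and put $X_a=S_1\cup\dots\cup S_a$. We show by induction that after $a$ iterations, $\mathcal L$ covers $X_a$ with tolerance $a(\Gamma_1+\Gamma)$.

This is clear for $a=0$. Suppose $B\in\mathcal L$ does so and $a<h$. Since $t(B)\subseteq t(X_a)$, the layer $S_{a+1}$ is thin over $B$. By (1), $B\cup S_{a+1}$ covers $X_{a+1}$ with tolerance $a(\Gamma_1+\Gamma)$, so its support is at least $s+\Gamma+\Gamma_1$. In particular $B$ is safe. Lemma 5 gives an output of Extend$(B)$ that $\Gamma_1$-covers $B\cup S_{a+1}$. That output is safe, and Compress loses at most Γ more. This completes the induction.

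The final members of $\mathcal L$ are closed, so one that contains $X_h$ contains $cl(X_h)\supseteq X$. Thus $\mathcal L$ is an $(s+\Gamma+\Gamma_2,\Gamma_2)$-cover.

*Correctness of the selection.* The distances in step 5 are nonnegative and satisfy the triangle inequality, because differences of $v$ add along chains. There are at most $2^n+1$ points, since closed itemsets are determined by their transactions.

Suppose the radius is at most $\Gamma_3$. Then $\top$ is a center, as no other point is that close to it. So at most $K$ itemsets are output. Let $supp(X)>s'+\Gamma_2+\Gamma_3$. Some $Y\in\mathcal L$ $\Gamma_2$-covers $X$, and $supp(Y)>s'+\Gamma_3$. The center serving $Y$ is therefore an itemset $Y'\supseteq Y$ with $v(Y')\ge supp(Y)-\Gamma_3>s'$. Hence $v(Y')=supp(Y')$, and $Y'$ covers $X$ with tolerance $\Gamma_2+\Gamma_3$.

Since $\Gamma_2=O(h^4\Delta)$ and $\Gamma_3=O(\alpha h^4\Delta)$, part 1 of the theorem follows. The argument did not require $K$ to be valid.

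*Termination.* Let $K$ be valid. For each member of an optimal cover with support at least $s+\Gamma+\Gamma_2$, choose a member of $\mathcal L$ that $\Gamma_2$-covers it. These choices serve every point of support at least $s'$ within $\Gamma_2+\Delta$. The other points are at distance 0 from $\top$. So the optimal radius is at most $\Gamma_2+\Delta$, and step 5 does not abort.

The number of sets of words of total code length at most $2\lambda$ is at most

$$4^{2\lambda}\prod_{\ell\ge0}(1+4^{-\ell})^{b2^\ell}\le16^\lambda e^{2b}=(ndK)^{O(1)}.$$

They can be listed by backtracking. By Lemmas 2 and 4, all lists have polynomial size. The costs $c_i$ have polynomially bounded denominators, so the quadratic programs and their solutions have polynomial bit length. Lemmas 2 and 3 then bound the expected time by a polynomial $p(n,d,K)$.

If step 6 reaches $K=\kappa$, each run finishes with probability at least $1/2$. So with probability at least $1-\delta$, the miner stops at some $K\le\kappa$. This proves part 2. ∎

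## Appendix B: Proof of Theorem 2

In this appendix $f=rsupp$, and losses are relative. For an integer $j\ge1$, put

$$m=\lceil4j\ln(j/\varepsilon)\rceil+1,\qquad B^+=\{i:loss(\{i\}\mid B)\le\varepsilon/j\}.$$

The *greedy run on $X$* starts with $B=\emptyset$. While $f(B)\ge\sigma+\varepsilon$ and $X\not\subseteq B^+$, it adds to $B$ the item of $X$ with the largest loss, breaking ties in a fixed order.

**Lemma 7.** *Suppose there is a $(\sigma,\varepsilon)$-cover of size at most $2^j$, where $0<\varepsilon\le1$. Then every $B$ with $f(B)\ge\sigma+\varepsilon$ has $loss(B^+\mid B)\le4\varepsilon$, and every greedy run has at most $m$ steps.*

*Proof.* Suppose every item of $X$ has loss at most $\eta$ over $B$, and $f(B)-j\eta\ge\sigma$. We claim

$$loss(X\mid B)\le2(j\eta+\varepsilon). \tag{6}$$

If the left side is positive, draw a transaction conditioned on containing $B$ but not $X$. Choose an item of $X$ that it lacks. By Lemma 1, some $Y$ with $loss(Y\mid B)\le j\eta+\varepsilon$ contains this item with probability at least $1/2$. When it does, the transaction does not contain $Y$. So $loss(Y\mid B)\ge\frac12loss(X\mid B)$, which proves (6).

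Taking $X=B^+$ and $\eta=\varepsilon/j$ gives the first assertion.

For the second, let $\Phi=f(B)-\max(f(X),\sigma)$, and let $\eta>\varepsilon/j$ be the loss of the item about to be added. If $f(B)-j\eta\ge\sigma$, then (6) gives $\Phi\le4j\eta$. Otherwise $\Phi<j\eta$. The step lowers Φ by $\eta$, hence by at least $\Phi/(4j)$. Initially $\Phi\le1$, and before every step $\Phi\ge\varepsilon/j$. So there are at most $m$ steps. ∎

Take $j=\lceil\log K\rceil$. Let $\mathcal G$ consist of the assumed cover and all itemsets of size at most $m$, so that $|\mathcal G|\le K+(d+1)^m$. Let $\hat f$ be relative support in the sample. For a suitable $n\ge1/\varepsilon$ of the stated order, Hoeffding's inequality gives $|\hat f-f|\le\varepsilon$ on all of $\mathcal G$ with probability at least $1-\delta/2$. Assume this event. It has two consequences.

- (A) If $f(X)\ge\sigma$ and $Y$ is a member of the assumed cover that $\varepsilon$-covers $X$, then $\hat f(X)\ge\hat f(Y)\ge f(X)-2\varepsilon$.
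- (B) If $\hat f(X)\ge\sigma+5\varepsilon$, then $f(X)\ge\hat f(X)-5\varepsilon\ge\sigma$.

Statement (A) is immediate. For (B), let $B\subseteq X$ be the result of the greedy run. Then $f(B)\ge\hat f(X)-\varepsilon\ge\sigma+\varepsilon$. The run therefore stopped because $X\subseteq B^+$, and Lemma 7 gives $f(X)\ge f(B)-4\varepsilon$.

Together, (A) and (B) show that the assumed cover is an $(s,\Delta)$-cover of the sample, where

$$s=\lceil(\sigma+5\varepsilon)n\rceil\le(\sigma+6\varepsilon)n,\qquad\Delta=\lceil7\varepsilon n\rceil\le8\varepsilon n.$$

Put $\varepsilon'=(8\rho(n)+8)\varepsilon$. If $s>n$ or $\Delta>n$, then $\sigma+\varepsilon'>1$ and the empty family suffices. Otherwise apply Theorem 1 with failure probability $\delta/2$, and discard outputs with $\hat f<\sigma+5\varepsilon$.

The remaining itemsets are intersections of sampled transactions, so they are closed for $\mu$. By (A) and (B), their supports are accurate to $5\varepsilon$.

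Finally, let $f(X)\ge\sigma+\varepsilon'$. By (A), $n\hat f(X)\ge s+\rho\Delta$. So some output $Y\supseteq X$ has

$$\hat f(Y)\ge f(X)-(8\rho+2)\varepsilon\ge\sigma+5\varepsilon.$$

It is not discarded, and (B) gives $f(Y)\ge f(X)-\varepsilon'$. The stated bound on $\varepsilon'$ follows from $\log n=O(\log(1/\varepsilon)+\log\log(Kd/\delta))$. ∎

## Appendix C: Proof of Theorem 3

For parts 1 and 2 we build a database with $L$ levels, each testing the same formula at a different scale. If the formula is unsatisfiable, a small cover makes a substantial error on at most one level for any itemset. If it is satisfiable, one itemset has unexpectedly large support on every level.

*Parameters.* Start from a formula with $N$ clauses and apply the quasi-linear PCP, obtaining $M$ nonempty clauses. We take $M$ to be sufficiently large. For an integer $\rho\ge2$, put

$$r=\lceil(2/\gamma)\ln(4\rho)\rceil,\qquad L=4\rho\,7^r.$$

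Then $(1-\gamma/2)^r\le1/(4\rho)$, and $L\le\rho^{c_0}$ for a constant $c_0$. We will choose $\rho$ so that $L\le\sqrt{\log M}$. Set

$$q=\lfloor M^{1/(L+2)}\rfloor,\qquad \ell_k=q^{k+1},\qquad\gamma'=\gamma/14,\qquad\theta_k=\left\lceil\frac{4M}{\gamma'\ell_k}\right\rceil.$$

We have $q\ge2^{\sqrt{\log M}/2}$ and $\ell_L\le M/q$. Also $2^q\ge\theta_k$ for all $k$.

*Items.* Build a forest with $2^q$ roots at depth 0. For $k=1,\dots,L$, each node of depth $k-1$ draws $\ell_k$ clauses independently and uniformly. It receives one child for each assignment to the variables of these clauses. There are at most $2^{6\ell_k}$ nodes at depth $k$. The items are the leaves, so $d\le2^{6M/q}$.

With probability at least $1-Le^{-M}$, the following holds for every $k$:

$$\text{any }\theta_k\text{ nodes of depth }k-1\text{ together draw all but at most }\gamma'M\text{ clauses}. \tag{7}$$

Indeed, condition on the forest down to depth $k-1$. A union bound over the nodes and the set of missed clauses bounds the failure probability by

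$$2^M\,2^{6\ell_{k-1}\theta_k}\,e^{-\gamma'\ell_k\theta_k}\le2^Me^{-\gamma'\ell_k\theta_k/2}\le e^{-M},$$

using $6/q\le\gamma'/2$. Assume (7) from now on.

*Transactions.* A *view* is a clause together with an assignment to its variables that satisfies it. There are between $M$ and $7M$ views. For each level $k\in\{1,\dots,L\}$ and each $r$-tuple of views, create one transaction. It contains the leaves whose ancestor at depth $k$ agrees with each of the $r$ views on their common variables. Thus $LM^r\le n\le L(7M)^r$. Set

$$\Delta=2(7M)^r,\qquad\text{so that}\qquad\rho\Delta=LM^r/2.$$

For an itemset $X$, let $X_k$ be the set of its ancestors at depth $k$. Its support on level $k$ is $a_k^r$, where $a_k$ counts the views that agree with every node of $X_k$.

*The unsatisfiable case.* Suppose $|X_{k-1}|\ge\theta_k$. Choose an assignment $z$ that gives each variable assigned by a node of $X_k$ one of the values it receives there. Every node of $X_{k-1}$ has a child in $X_k$. So a clause drawn by such a node contributes at most one view to $a_k$, and contributes none unless $z$ satisfies it. By (7),

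$$a_k\le(1-\gamma)M+7\gamma'M=(1-\gamma/2)M.$$

Consequently,

$$|X_{k-1}|\ge\theta_k\quad\Longrightarrow\quad X\text{ has support at most }M^r/(4\rho)\text{ on level }k. \tag{8}$$

We now exhibit a small $(0,\Delta)$-cover. If (8) applies at every level, then $supp(X)\le\Delta/2$, and $\mathcal I$ covers $X$. Otherwise let $k$ be the largest level with $|X_{k-1}|<\theta_k$. Let $Y$ consist of all leaves below $X_{k-1}$, so that $Y\supseteq X$.

On levels $1,\dots,k-1$, the itemsets $X$ and $Y$ have the same support. Level $k$ has at most $(7M)^r=\Delta/2$ transactions. By (8), levels $k+1,\dots,L$ contribute at most $LM^r/(4\rho)=\Delta/2$ to the support of $X$. So $Y$ Δ-covers $X$. Since $\ell_{k-1}\theta_k=O(M/q)$,

$$\kappa(0,\Delta)\le K:=1+\sum_{k=1}^L(2^{6\ell_{k-1}}+1)^{\theta_k}=2^{O(M/q)}.$$

Call an itemset a *witness* if it has a leaf below every root and has support at least $\rho\Delta$. An itemset with a leaf below every root has at least $2^q$ ancestors at every depth. By (8), there is no witness.

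*The satisfiable case.* From every root, follow the children that agree with a satisfying assignment. The set $X$ of leaves reached has $a_k\ge M$ on every level, so $supp(X)\ge LM^r=2\rho\Delta$. Every $(\rho\Delta,\rho\Delta)$-cover therefore contains a witness.

*Deciding the formula.* Suppose we have a ρ-miner with a nondecreasing time bound $T$. Run it for $T(ndK)$ steps. Answer "unsatisfiable" exactly when it stops with a family containing no witness. In both cases this is correct with probability at least $2/3-o(1)$. Since $r=O(\log\log M)$, we have $\log n\le\log^2M$. Hence $ndK$ and the construction time are both $2^{O(M/q)}$.

For part 1, take $\rho=\lfloor(\log M)^{1/(2c_0)}\rfloor$ and $c=1/(5c_0)$. Then $(\log n)^c\le\rho$, so a $(\log n)^c$-miner is a ρ-miner on these databases. If $T$ is polynomial, the total time is $2^{O(M/q)}=2^{o(N)}$, contradicting rETH.

For part 2, round the constant $\rho$ up to an integer at least 2. Then $L$ is constant; put $\beta=1/(L+2)$. We have $\log(ndK)=O(M^{1-\beta})$, so the total time is $2^{O(M^{1-\beta^2})}=2^{o(N)}$, again a contradiction.

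*Part 3.* Use the notation of Appendix B, with $\sigma=0$ and $\varepsilon=\Delta/n$. For $j=1,2,\dots$, check the following by exhaustive search:

- every $B$ with $|B|\le m$ and $f(B)\ge\varepsilon$ has $loss(B^+\mid B)\le4\varepsilon$;
- no itemset of size $m+1$ has a greedy run of $m+1$ steps.

When both checks pass, output all $B^+$ with $|B|\le m$.

If a greedy run on any itemset had more than $m$ steps, the run on its first $m+1$ chosen items would make the same choices. So the second check bounds all runs by $m$ steps. If $f(X)\ge\varepsilon$, the run on $X$ ends at a set $B$ with $B\subseteq X\subseteq B^+$. The first check then shows that $B^+$ $4\Delta$-covers $X$. Thus the output is a $(\Delta,4\Delta)$-cover, and hence a $(4\Delta,4\Delta)$-cover.

By Lemma 7, both checks pass no later than $j=\lceil\log(2\kappa)\rceil$. The total time is $(nd)^{O(1)}(d+1)^{m+1}=2^{O(\log^3(nd\kappa))}$. ∎
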